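\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\agr}{\mathrm{aggregate}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}

\title{Consumer preference aggregation beyond homotheticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homothetic consumers with fixed income shares act as one consumer whose logarithmic expenditure function is a weighted average of theirs. We determine how far this result extends among convex monotone preferences, with no smoothness assumptions. Every population drawn from a domain has a market demand that is consistent with utility maximization, wherever it is single-valued, if and only if two conditions hold: any two Engel curves are coplanar at almost all prices, and all consumers obey a common weighted law of demand. On every such domain, aggregation is again a weighted average, now of logarithmic price indices that depend on real income. If income effects are locally bounded, a unique preference reproduces market demand exactly. For two goods, we list all maximal such domains without Giffen goods. For three or more goods, the homothetic domain is maximal, and so is each of a continuum of domains containing non-homothetic preferences.
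\end{abstract}

\section{Introduction}

When does a market act as a single consumer? Eisenberg (1961) showed that it does if income shares $\beta_k$ are fixed and preferences are homothetic. Sandomirskiy and Ushchev (2024, Theorem~1) describe this consumer through the expenditure functions $E_k$ of the population:
\begin{equation}\label{eq:SU}
\ln E_\agr(p)=\sum_k\beta_k\ln E_k(p).
\end{equation}
Homotheticity, however, leaves no room for necessities or luxuries. In this paper, we characterize all domains of preferences on which an aggregate consumer always exists, and we extend~\eqref{eq:SU} to each of them.

We call a domain \emph{aggregable} if, for every finite population with preferences from it and any incomes, market demand maximizes some increasing utility function wherever that demand is single-valued. Our class of preferences includes all continuous, convex, monotone ones. Kinks, flat segments, corner solutions, and non-differentiable Engel curves are allowed. There are three groups of results.

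\begin{enumerate}[label=(\roman*)]
\item \emph{Characterization of aggregable domains.} A domain is aggregable if and only if any two of its Engel curves lie in a plane at almost all prices, and its members satisfy a law of demand with common weights (Theorem~\ref{th:main}). Homothetic preferences pass the first test because two rays are always coplanar. It also follows that aggregability can be checked on pairs of preferences.

\item \emph{Aggregation as averaging.} Every aggregable domain admits a common deflator of incomes. At almost every level $w$ of deflated income, consumer $k$ is described by a price index $I_k(p,w)$, and the market is described by
\[
\ln I_\agr(p,w)=\sum_k\beta_k\ln I_k(p,\beta_kw).
\]
If income effects are locally bounded, the market demand correspondence is exactly the demand of a unique preference (Theorem~\ref{th:average}). For homothetic consumers, $I_k=E_k$, and we recover~\eqref{eq:SU} in full generality.

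\item \emph{Maximal domains.} For two goods, the maximal aggregable domains without Giffen goods are in bijection with measurable families of monotone functions from $(0,1)$ to $[0,1]$, one function for each relative price (Theorem~\ref{th:two}). Exactly one of these domains contains all homothetic preferences. For three or more goods, the homothetic domain cannot be enlarged, but there is a continuum of other maximal domains (Theorem~\ref{th:many}).
\end{enumerate}

The obstacle is that the Slutsky matrix of a non-smooth demand need not be defined, even as a distribution. We get around it by averaging in two ways. Averaging over \emph{incomes} smooths Engel curves and preserves the rationality of markets drawn from an aggregable domain; this gives necessity. Averaging logarithmic expenditure functions over \emph{utility levels} smooths Engel curves and preserves the rationality of any individual. Under coplanarity, it turns Slutsky symmetry into a linear equation that survives the passage to the limit. This gives sufficiency and the averaging formula.

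\subsection{Related literature}

Gorman (1953) requires the aggregate preference to be independent of the income distribution. We follow Eisenberg (1961) and Sandomirskiy and Ushchev (2024) in letting it depend on income shares.

The closest earlier work is Jerison (1984), on aggregation and pairwise aggregation of differentiable demands under a fixed income distribution. The idea that aggregation changes the Slutsky matrix by a covariance term, whose symmetry can be examined on pairs of consumers, is his. It underlies identity~\eqref{eq:pair} below. Sandomirskiy and Ushchev also credit him with a converse to Eisenberg's theorem. We have not been able to compare our statements with the text of that article, and we claim no novelty for the differentiable case of Theorem~\ref{th:many}(a) or of the link between coplanarity and Slutsky symmetry. What appears to be new is the characterization of full rationality without smoothness, the averaging formula on all aggregable domains, and the maximal domains of Theorems~\ref{th:two} and~\ref{th:many}(b). Recent work on the Slutsky conditions for mean demand, such as Maes and Malhotra (2024), assumes smooth preferences and studies a given population.

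Planar Engel curves appear in Muellbauer (1976), and in Freixas and Mas-Colell (1987), who study the aggregate weak axiom for identical consumers. Sufficient conditions for the weak axiom or the law of demand are given by Mitjuschin and Polterovich (1978), Hildenbrand (1983), and Quah (2004). Since the weak axiom implies the strong one for two goods (Rose, 1958), it is well known that some non-homothetic two-good domains aggregate. Corollary~\ref{cor:law} shows that the domain defined by the usual law of demand is not maximal.

Our weighted law of demand comes from a separation argument akin to the aggregation of single-crossing functions by Quah and Strulovici (2012). The pointwise algebra behind Theorem~\ref{th:two} is a one-dimensional instance of the link between monotone operators and minimal convex majorants of the scalar product (Fitzpatrick, 1988; Mart\'inez-Legaz and Svaiter, 2008).

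\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} There are $n\ge2$ goods, prices lie in $\Omega=\R^n_{++}$, and $\mathbf 1=(1,\dots,1)$. ``Almost every'' (a.e.) refers to Lebesgue measure, and ``homogeneous'' means of degree one. The symbols $\partial_j$ and $\nabla$ denote derivatives in prices, understood as distributions when necessary. We write
\[
(x\wedge z)_{ij}=x_iz_j-x_jz_i,\qquad (\curl c)_{ij}=\partial_jc_i-\partial_ic_j .
\]

\paragraph{Preferences and demand.} We specify a \emph{preference} by its expenditure function $E(p,u)$, up to relabeling of utility levels $u\in\R$. It is concave and homogeneous in $p\in\Omega$, and $E(p,\cdot)$ is an increasing homeomorphism of $\R$ onto $(0,\infty)$. The upper contour sets are $\{x:\ip px\ge E(p,u)\text{ for all }p\}$. Every continuous convex preference on $\R^n_+$ for which more of all goods is strictly better arises in this way. Homothetic preferences correspond to $E(p,u)=e^uE(p)$. A preference with utility $x_i$ is \emph{single-minded}. A \emph{domain} is a non-empty set of preferences.

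The demand $D(p,b)$ is the superdifferential of $E(\cdot,u)$ at $p$, where $E(p,u)=b$. A budget $(p,b)$ is \emph{simple} if $D(p,b)$ is a singleton, which we then identify with its element. The \emph{Engel curve} at $p$ is the set of bundles demanded at simple budgets $(p,b)$, $b>0$. The next fact is standard; cf.\ Mas-Colell and Neuefeind (1977).

\begin{lemma}\label{lm:simple}
Almost every budget is simple, and the correspondence $D$ is continuous at every simple budget.
\end{lemma}

A preference has \emph{bounded income effects} if each compact set of budgets admits a constant $L$ with $|D(p,b)-D(p,b')|\le L|b-b'|$ for the simple budgets in it. This holds if the preference is homothetic, if all goods are normal, or if demand is $C^1$.

\paragraph{Demand fields.} We often write a budget as $z=(p,y)$ with $y=\ln b$, and denote $\partial/\partial y$ by a dot. A \emph{field} is a measurable map $c(p,y)\in\R^n_+$, defined a.e., such that
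\[
\ip{p}{c(p,y)}=1,\qquad c(\lambda p,y+\ln\lambda)=c(p,y)/\lambda\quad(\lambda>0).
\]
It records demand per unit of income. The field of a preference is $a(p,y)=e^{-y}D(p,e^y)$.

Given a field, write $(p,y)\succ(p',y')$ if $\ip{p}{e^{y'}c(p',y')}<e^y$. A \emph{cycle} is a tuple of budgets with $z^1\succ\dots\succ z^N\succ z^1$. The field is \emph{acyclic} if, for each $N$, the cycles form a null set of $N$-tuples. The field of a preference is acyclic, because indirect utility strictly falls along $\succ$. Acyclicity is preserved by shifts in $y$. Since cycles are defined by strict inequalities, it is also preserved by a.e.\ limits, and hence by limits in $L^1_{\rm loc}$.

\paragraph{Integrability.} A field is \emph{regular} if, outside a null set of prices, it is Lipschitz in $y$ with a uniform constant on each compact set of budgets. Bounded income effects give a regular field. A field is \emph{smooth} if, outside a null set of prices, it is $C^2$ in $y$ and $\dot c,\ddot c$ are bounded on compact sets of budgets. Neither notion requires continuity in prices. The Slutsky matrix of a smooth field is the distribution
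\[
\Sigma_{ij}=\partial_jc_i+(c_i+\dot c_i)c_j,\qquad\text{and}\qquad R(c):=\Sigma-\Sigma^\top=\curl c+\dot c\wedge c .
\]
After integration against a test function of $p$, each term is continuous in $y$. So equalities and inequalities for $\Sigma$ hold in $(p,y)$ if and only if they hold in $p$ for every fixed $y$.

We need the following variants of classical results of Houthakker (1950) and Hurwicz and Uzawa (1971). Appendix~\ref{app:int} proves them, together with Lemma~\ref{lm:simple}.

\begin{lemma}\label{lm:regular}
A regular acyclic field is the field of a unique preference.
\end{lemma}

\begin{lemma}\label{lm:slutsky}
For a smooth field $c$, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $c$ is acyclic;
\item $R(c)=0$ and $\Sigma$ is negative semidefinite;
\item $R(c)=0$ and, for every $y$ and a.e.\ $(p,p')$, the budgets $(p,y)$ and $(p',y)$ do not form a cycle.
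\end{enumerate}
\end{lemma}

\section{Preference aggregation}

A population consists of finitely many consumers $k$ with demands $D_k$, fields $a_k$, and income shares $\beta_k>0$ that sum to one. Several consumers may have the same preference. Market demand and its field are
\[
X(p,B)=\sum_kD_k(p,\beta_kB),\qquad \bar a(p,y)=\sum_k\beta_ka_k(p,y+\ln\beta_k).
\]
Changing $B$ is equivalent to rescaling $p$, so one may equally regard all incomes as fixed.

\begin{definition}
A population has an \emph{aggregate consumer} if there is a quasi-concave non-decreasing $U\colon\R^n_+\to\R$, strictly increasing when all coordinates increase, such that $X(p,B)$ maximizes $U$ on the budget set whenever $X(p,B)$ is a singleton. An \emph{exact aggregate consumer} is a preference whose demand equals $X$ at all budgets. A domain is \emph{aggregable} if every population with preferences from it has an aggregate consumer.
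\end{definition}

\begin{theorem}\label{th:main}
A domain $\D$ is aggregable if and only if both of the following hold.
\begin{enumerate}[label=(\Alph*)]
\item \textbf{Coplanarity.} For any two preferences in $\D$, possibly equal, and a.e.\ $p$, their Engel curves at $p$ lie in a common two-dimensional linear subspace.
\item \textbf{Weighted law of demand.} For any $p,p'\in\Omega$, there are $\lambda,\lambda'\ge0$, not both zero, such that
\[
\ip{p'-p}{\lambda'D(p',b)-\lambda D(p,b)}\le0
\]
for every preference in $\D$ and every $b$ for which both budgets are simple.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:average}
Let $\D$ be aggregable.
\begin{enumerate}[label=(\alph*)]
\item There is a positive, concave, homogeneous function $P$ on $\Omega$ with the following property. For each preference in $\D$ and a.e.\ $w>0$, there is a unique positive, locally Lipschitz, homogeneous function $I(\cdot,w)$ with $I(\mathbf 1,w)=1$ such that
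\begin{equation}\label{eq:index}
D(p,b)=b\,\nabla\ln I(p,w)\quad\text{at }b=wP(p),\text{ for a.e. }p .
\end{equation}
The market demand of any population from $\D$ has the same representation, with
\begin{equation}\label{eq:average}
\ln I_\agr(p,w)=\sum_k\beta_k\ln I_k(p,\beta_kw)\quad\text{for a.e. }w .
\end{equation}
\item A population from $\D$ whose members have bounded income effects has a unique exact aggregate consumer.
\end{enumerate}
\end{theorem}

\begin{example}[homothetic preferences]\label{ex:hom}
Here $D(p,b)=b\nabla\ln E(p)$. Engel curves lie on rays, so (A) holds. Since $\ln E$ is concave, (B) holds with $\lambda=\lambda'=1$. Income effects are bounded, and $I(p,w)=E(p)/E(\mathbf 1)$. Thus the two theorems contain Eisenberg's theorem and formula~\eqref{eq:SU}.
\end{example}

\begin{example}[a necessity and a luxury]\label{ex:ql}
A consumer with utility $2\sqrt{x_1}+x_2$ spends the share $\min\{1,\,p_2^2/(p_1b)\}$ on good~1. At every price, her Engel curve spans the plane of goods 1 and~2. If $n\ge3$, no aggregable domain contains both her preference and the single-minded preference $x_3$. If $n=2$, Section~\ref{sec:two} shows that her preference can be added to the whole homothetic domain.
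\end{example}

\subsection{Two ways of averaging}

Let $\K_\D$ be the set of finite convex combinations of the fields
\[
\int a(p,y+\tau)\rho(\tau)\dd\tau ,
\]
where $a$ is the field of a preference in $\D$ and $\rho$ is a $C^\infty$ probability density with compact support. All fields in $\K_\D$ are smooth, and $\K_\D$ is invariant under shifts in $y$.

\begin{lemma}\label{lm:mix}
A population has an aggregate consumer if and only if its market field is acyclic. A domain $\D$ is aggregable if and only if all fields in $\K_\D$ are acyclic.
\end{lemma}

For a preference, let $C(p)$ be the closed convex hull of the points $x/\ip px$, where $x$ runs over its Engel curve at $p$. Condition (A) says that, for any two preferences, the two sets $C(p)$ lie on a common line for a.e.\ $p$.

Fix a reference preference in $\D$, with field $a_0$ and sets $C_0(p)$. A \emph{selection} is a measurable map $g$ with $g(p)\in C_0(p)$ for a.e.\ $p$. One example is $g(p)=\int_0^1a_0(p,y)\dd y$. Averaging over utility levels yields the following linear form of Slutsky symmetry.

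\begin{lemma}\label{lm:linear}
If $\D$ satisfies (A) and $g$ is a selection, then the field $a$ of every preference in $\D$ satisfies
\begin{equation}\label{eq:linear}
\curl a+\partial_y(a\wedge g)=0 .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Necessity of (B).} Fix $p,p'$. Consider the convex cone in $\R^2$ generated by the points
\[
(\xi,\xi')=\big(\ip{p'-p}{D(p,b)},\ \ip{p'-p}{D(p',b)}\big)
\]
over the preferences and incomes appearing in (B). Suppose it meets the open quadrant $Q=\{\xi<0<\xi'\}$. By Carath\'eodory's theorem and the openness of $Q$, a non-negative integer combination of at most two generators lies in $Q$. The corresponding population has single-valued demand at $p$ and $p'$, with $\ip{p'}{X(p,B)}<B$ and $\ip{p}{X(p',B)}<B$. It has no aggregate consumer. Hence the cone misses $Q$. A separating linear functional has the form $\lambda'\xi'-\lambda\xi$ with $\lambda,\lambda'\ge0$, which gives (B).

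\emph{Necessity of (A).} Fix two preferences in $\D$, and let $c_1,c_2\in\K_\D$ be their fields averaged with a density $\rho$. For any $c,c'\in\K_\D$,
\[
R\Big(\frac{c+c'}2\Big)=\frac{R(c)+R(c')}2-\frac14(\dot c-\dot c')\wedge(c-c').
\]
All three values of $R$ vanish by Lemmas~\ref{lm:slutsky} and~\ref{lm:mix}. Apply this to the rational shifts of $c_1,c_2$ and use continuity in $y$. For a.e.\ $p$, we get
\begin{equation}\label{eq:pair}
\big(\dot c_k(p,y)-\dot c_l(p,y')\big)\wedge\big(c_k(p,y)-c_l(p,y')\big)=0\quad\text{for all }y,y'\text{ and }k,l\in\{1,2\}.
\end{equation}

Fix such a $p$. Suppose the curves $c_1(p,\cdot)$ and $c_2(p,\cdot)$ contain three non-collinear points $x^1,x^2,x^3$, with velocities $v^1,v^2,v^3$. By~\eqref{eq:pair}, $v^i-v^j=\gamma_{ij}(x^i-x^j)$ for some scalars $\gamma_{ij}$. Summing around the triangle shows that the three scalars have a common value $\gamma$. So $v^i=\gamma x^i+\kappa$ for a single vector $\kappa$.

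Let $x$ be any point of either curve, with velocity $v$. Then~\eqref{eq:pair} gives $(v-\gamma x-\kappa)\wedge(x-x^i)=0$ for $i=1,2,3$. As the $x^i$ are not collinear, $v=\gamma x+\kappa$. Both curves therefore solve $\dot c=\gamma c+\kappa$ on all of $\R$. They lie in the bounded set $\{x\ge0:\ip px=1\}$, and bounded solutions of this equation are constant. But two constant curves do not contain three distinct points.

Hence the two curves lie on one line. Let $\rho$ run through a sequence of densities with supports shrinking to $0$. By Lemma~\ref{lm:simple}, for a.e.\ $p$ we have $c_k(p,y)\to a_k(p,y)$ at every simple budget $(p,y)$. Collinearity of triples passes to the limit, which proves (A).

\emph{Sufficiency.} Let $c\in\K_\D$ be built from preferences with sets $C_1(p),\dots,C_m(p)$, and let $g$ be a selection. Equation~\eqref{eq:linear} is linear and invariant under shifts in $y$, so $\curl c+\dot c\wedge g=0$. Therefore
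\[
R(c)=\dot c\wedge(c-g).
\]
For a.e.\ $p$ there are two cases. If each $C_k(p)$ is a point, then $\dot c(p,\cdot)=0$. Otherwise, some $C_k(p)$ spans a line, and by (A) this line contains all of $C_0(p),\dots,C_m(p)$. Then $\dot c$ and $c-g$ are both parallel to it. In either case, $R(c)=0$.

For a.e.\ $(p,p')$, the budgets at both prices are simple for all $m$ preferences and a.e.\ income. Dividing (B) by income and averaging, we obtain
\[
\lambda'\ip{p'-p}{c(p',y)}\le\lambda\ip{p'-p}{c(p,y)}\quad\text{for all }y .
\]
If $(p,y)$ and $(p',y)$ formed a cycle, the first scalar product would be positive and the second negative, which is impossible. So $c$ is acyclic by Lemma~\ref{lm:slutsky}, and $\D$ is aggregable by Lemma~\ref{lm:mix}.
\end{proof}

Each of the two necessity arguments used at most two preferences at a time.

\begin{corollary}
A domain is aggregable if and only if each of its subdomains with at most two elements is aggregable.
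\end{corollary}

\subsection{The averaging formula}

The idea is to find a selection that is a gradient. Equation~\eqref{eq:linear} then says that, at constant real income, demand per unit of income is a gradient too.

\begin{proof}[Proof of Theorem~\ref{th:average}(a)]
Fix a density $\rho$ as above, and put
\[
c^T(p,y)=\frac1T\int a_0(p,y+\tau)\rho(\tau/T)\dd\tau,\qquad g^T=c^T(\cdot,0).
\]
Each $g^T$ is a selection, and $\dot c^T=O(1/T)$ locally uniformly as $T\to\infty$. Since $c^T\in\K_\D$ is acyclic, Lemma~\ref{lm:slutsky} gives
\[
\curl g^T=O(1/T),\qquad \sum_{i,j}v_iv_j\partial_jg^T_i+\ip v{g^T}^2\le O(1/T)\quad\text{for each }v\in\R^n .
\]
Let $g$ be a weak limit of a subsequence in $L^2_{\rm loc}$. By Mazur's lemma, $g$ is a selection. Since $\curl g=0$, we have $g=\nabla\ln P$ for a positive locally Lipschitz $P$, which is homogeneous because $\ip pg=1$. By weak lower semicontinuity of the square, $\nabla g+gg^\top$ is negative semidefinite. This matrix is the Hessian of $P$ divided by $P$, so $P$ is concave.

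Let $a$ be the field of a preference in $\D$. By Theorem~\ref{th:main} and Lemma~\ref{lm:linear},
\[
\iint\big[a_i(\partial_j\phi+g_j\dot\phi)-a_j(\partial_i\phi+g_i\dot\phi)\big]\dd p\dd y=0
\]
for all test functions $\phi$ and, by approximation, for all Lipschitz $\phi$ with compact support. Take $\phi(p,y)=\psi(p,y-\ln P(p))$ for a test function $\psi$. Then $\partial_j\phi+g_j\dot\phi$ equals $\partial_j\psi$ evaluated at $(p,y-\ln P(p))$. So the map $(p,w)\mapsto a(p,\ln(wP(p)))$ has zero curl in $p$.

Testing against a countable dense family of functions of $p$, we see that the same holds for a.e.\ fixed $w$. For such $w$, the map is the gradient of a locally Lipschitz function $\ln I(\cdot,w)$, unique up to a constant. The function $I(\cdot,w)$ is homogeneous since $\ip pa=1$. This proves~\eqref{eq:index}. Finally,
\[
\bar a\big(p,\ln(wP(p))\big)=\sum_k\beta_k\,a_k\big(p,\ln(\beta_kwP(p))\big)=\nabla\sum_k\beta_k\ln I_k(p,\beta_kw),
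\]
which is~\eqref{eq:average}.
\end{proof}

Part (b) is proved in Appendix~\ref{app:exact}.

\section{Maximal domains}

An aggregable domain is \emph{maximal} if no strictly larger domain is aggregable. By Zorn's lemma, every aggregable domain lies in a maximal one.

\subsection{Two goods}\label{sec:two}

Let $n=2$ and normalize $p=(e^t,1)$. A field is determined by the expenditure share $s(t,y)\in[0,1]$ of the first good. Subscripts denote derivatives of $s$. A domain is \emph{Giffen-free} if, for each of its preferences, the demand for each good is non-increasing in its own price across simple budgets. Equivalently,
\begin{equation}\label{eq:giffen}
s_t\le s\qquad\text{and}\qquad s_t+s_y\le1-s .
\end{equation}

Let $\mathcal F$ be the set of measurable functions $f\colon\R\times(0,1)\to[0,1]$ that are non-decreasing and right-continuous in the second argument. We identify two such functions if they agree for a.e.\ value of the first argument. For $f\in\mathcal F$, let $\D_f$ be the set of preferences satisfying the linear inequalities
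\begin{equation}\label{eq:Df}
s_t+\alpha s_y\le\big(1-f(t,\alpha)\big)(1-\alpha)\,s+f(t,\alpha)\,\alpha\,(1-s)\qquad\text{for all }\alpha\in(0,1)
\end{equation}
in the sense of distributions.

\begin{theorem}\label{th:two}
Let $n=2$.
\begin{enumerate}[label=(\alph*),nosep]
\item Each $\D_f$ is a maximal aggregable domain and is Giffen-free. Distinct $f\in\mathcal F$ give distinct domains.
\item An aggregable domain that is Giffen-free, or that contains both single-minded preferences, lies in some $\D_f$.
\end{enumerate}
Hence $f\mapsto\D_f$ is a bijection from $\mathcal F$ onto the set of Giffen-free maximal aggregable domains.
\end{theorem}

Here is the intuition. Let $m=s+s_y$ be the marginal propensity to spend on good~1, and let $\sigma=s-s_t-sm$ measure the substitution effect. For smooth fields, \eqref{eq:Df} reads
\begin{equation}\label{eq:sigma}
\sigma+(s-\alpha)\big(m-f(t,\alpha)\big)\ge0 .
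\end{equation}
Aggregation adds the covariance of $s$ and $m$ to the average substitution effect. This covariance is non-negative if all pairs $(s,m)$ lie on one increasing curve, the graph of $f(t,\cdot)$. Inequality~\eqref{eq:sigma} says how far from this curve a consumer's own substitution effect allows her to be.

\begin{example}[substitutes]\label{ex:subst}
The right-hand side of~\eqref{eq:Df} is non-negative. So a preference with $s_t\le0$ and $s_t+s_y\le0$, that is, with gross substitutes, belongs to every $\D_f$. The preference of Example~\ref{ex:ql}, with $s=\min\{1,e^{-t-y}\}$, is of this kind.
\end{example}

\begin{corollary}\label{cor:law}
For $n=2$, there is a greatest aggregable domain containing all homothetic preferences, namely $\D_f$ with $f(t,\alpha)=\alpha$. It consists of the preferences such that
\[
\ip{p'-p}{D(p',b)-D(p,b)}\le0\quad\text{at simple budgets with }(p_1'-p_1)(p_2'-p_2)<0 .
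\]
It is strictly larger than the domain where this inequality holds for all price changes.
\end{corollary}

Theorem~\ref{th:two} and Corollary~\ref{cor:law} are proved in Appendix~\ref{app:two}.

\subsection{Three or more goods}

Split the goods into two non-empty groups, so that $p=(p^{(1)},p^{(2)})$. Let $P_1(p^{(1)})$ and $P_2(p^{(2)})$ be positive, concave, homogeneous functions, viewed as the prices of two composite goods. The \emph{lift} of a two-good preference with expenditure function $\Phi$ is the preference with
\[
E(p,u)=\Phi\big((P_1(p^{(1)}),P_2(p^{(2)})),u\big).
\]

\begin{theorem}\label{th:many}
Let $n\ge3$.
\begin{enumerate}[label=(\alph*),nosep]
\item An aggregable domain containing three distinct single-minded preferences consists of homothetic preferences. In particular, the homothetic domain is maximal.
\item For any $P_1,P_2$ as above, the lifts of the domains $\D_f$, $f\in\mathcal F$, are distinct maximal aggregable domains. Each contains non-homothetic preferences.
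\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take any preference in the domain. At a.e.\ price where its Engel curve does not lie on a ray, (A) would place three coordinate axes in the plane that the curve spans. So the Engel curve lies on a ray for a.e.\ $p$. Hence $\nabla\ln E(p,u)=\nabla\ln E(p,u')$ a.e.\ for any two levels $u,u'$. The functions $E(\cdot,u)$ are therefore proportional, and the preference is homothetic. Maximality follows from Example~\ref{ex:hom}.

(b) Put $\pi(p)=(P_1(p^{(1)}),P_2(p^{(2)}))$. Write $p^{(i)}=\pi_i\theta_i/P_i(\theta_i)$, where $\theta_i$ lies in an open simplex. Then $(\pi,\theta)$ are locally bi-Lipschitz coordinates on $\Omega$. In particular, preimages of null sets under $\pi$ are null.

We first show that a two-good domain is aggregable if and only if its lift is. A market field $\hat c$ lifts to $c(p,y)=\sum_i\hat c_i(\pi(p),y)\nabla P_i$. Since each $P_i$ is concave and homogeneous,
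\[
\ip{q}{c(p,y)}\ge\ip{\pi(q)}{\hat c(\pi(p),y)} ,
\]
with equality if $p$ and $q$ have the same $\theta$. So cycles of $c$ project to cycles of $\hat c$, and $c$ is acyclic if $\hat c$ is. Conversely, fix $\theta$ at which $P_1,P_2$ are differentiable. A cycle of simple budgets for $\hat c$ lifts, with this $\theta$, to a cycle of simple budgets for $c$, which rules out an aggregate consumer. The claim follows from Lemma~\ref{lm:mix}.

Thus the lift of $\D_f$ is aggregable. By Example~\ref{ex:subst}, it contains a non-homothetic preference whose Engel curve spans the plane of $\nabla P_1$ and $\nabla P_2$ for a.e.\ $p$. Suppose that a preference with expenditure function $E$ can be added to it. By (A), for each $u$, the gradient $\nabla E(p,u)$ lies in this plane for a.e.\ $p$. So the $\theta$-derivatives of $E$ vanish a.e., and $E(p,u)=\Phi(\pi(p),u)$ for some $\Phi$.

For fixed $\theta$, the price $p$ is linear in $\pi$, so $\Phi$ is a two-good expenditure function. By the claim, $\D_f\cup\{\Phi\}$ is aggregable, and $\Phi\in\D_f$ by Theorem~\ref{th:two}. Finally, a lift determines $\Phi$, so distinct $f$ give distinct domains.
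\end{proof}

We do not parameterize the remaining maximal domains, that is, those with Giffen goods for $n=2$ and those outside Theorem~\ref{th:many} for $n\ge3$. Theorems~\ref{th:main} and~\ref{th:average} apply to them as well.

\section*{References}
\begingroup\small
\begin{description}[font=\normalfont,itemsep=0pt]
\item Eisenberg, E. (1961). Aggregation of utility functions. \emph{Management Science} 7.
\item Fitzpatrick, S. (1988). Representing monotone operators by convex functions. \emph{Proceedings of the Centre for Mathematical Analysis, ANU} 20.
\item Freixas, X., and A. Mas-Colell (1987). Engel curves leading to the weak axiom in the aggregate. \emph{Econometrica} 55.
\item Gorman, W. M. (1953). Community preference fields. \emph{Econometrica} 21.
\item Hildenbrand, W. (1983). On the ``law of demand.'' \emph{Econometrica} 51.
\item Houthakker, H. S. (1950). Revealed preference and the utility function. \emph{Economica} 17.
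\item Hurwicz, L., and H. Uzawa (1971). On the integrability of demand functions. In \emph{Preferences, Utility, and Demand}. Harcourt Brace Jovanovich.
\item Jerison, M. (1984). Aggregation and pairwise aggregation of demand when the distribution of income is fixed. \emph{Journal of Economic Theory} 33.
\item Maes, S., and R. Malhotra (2024). Beyond the mean: Testing consumer rationality through higher moments of demand. arXiv:2407.01538.
\item Mart\'inez-Legaz, J.-E., and B. F. Svaiter (2008). Minimal convex functions bounded below by the duality product. \emph{Proceedings of the AMS} 136.
\item Mas-Colell, A., and W. Neuefeind (1977). Some generic properties of aggregate excess demand and an application. \emph{Econometrica} 45.
\item Mitjuschin, L. G., and V. M. Polterovich (1978). Criteria for monotonicity of demand functions (in Russian). \emph{Ekonomika i Matematicheskie Metody} 14.
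\item Muellbauer, J. (1976). Community preferences and the representative consumer. \emph{Econometrica} 44.
\item Quah, J. K.-H. (2004). The aggregate weak axiom in a financial economy through dominant substitution effects. Working paper, Nuffield College, Oxford.
\item Quah, J. K.-H., and B. Strulovici (2012). Aggregating the single crossing property. \emph{Econometrica} 80.
\item Reny, P. J. (2015). A characterization of rationalizable consumer behavior. \emph{Econometrica} 83.
\item Rose, H. (1958). Consistency of preference: The two-commodity case. \emph{Review of Economic Studies} 25.
\item Sandomirskiy, F., and P. Ushchev (2024). The geometry of consumer preference aggregation. arXiv:2405.06108.
\end{description}
\endgroup

\appendix

\section{Integrability basics}\label{app:int}

\subsection{Proof of Lemma~\ref{lm:simple}}

The function $E$ is jointly continuous, since it is separately continuous and monotone in $u$. So $D$ has a closed graph. It is also locally bounded, which gives continuity at simple budgets.

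Suppose $D(p,b)$ contains $x\ne x'$, where $b=E(p,u)$. These bundles are linearly independent, so some rational vector $v$ has $\ip vx>0>\ip v{x'}$. For $\tau\ne0$,
\[
E(p+\tau v,u)\le\min\{\ip{p+\tau v}x,\ip{p+\tau v}{x'}\}<b .
\]
Thus, at income $b$, the price $p$ is the unique minimizer of indirect utility on its line in direction $v$. For given $v$ and $b$, each such line contains at most one such price. Fubini's theorem completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:regular}}

\emph{Leaves.} A \emph{leaf} of a regular field $c$ is a locally Lipschitz function $Y$ on $\Omega$ with
\begin{equation}\label{eq:leaf}
\nabla Y(p)=c(p,Y(p))\quad\text{for a.e. }p .
\end{equation}
Then $e^Y$ is homogeneous, and $0\le\partial_iY\le1/p_i$. On a compact box, two leaves satisfy $|\nabla(Y-Y')|\le L|Y-Y'|$. So $\ln(|Y-Y'|+\varepsilon)$ is $L$-Lipschitz for all $\varepsilon>0$. Hence two leaves that meet coincide, and the gap between two distinct leaves changes by a bounded factor on the box.

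Suppose that, for some $p^0$ and each $u\in\R$, there is a leaf $Y(\cdot,u)$ with $Y(p^0,u)=u$. By these estimates, $(p,u)\mapsto(p,Y(p,u))$ is a locally bi-Lipschitz bijection of $\Omega\times\R$, and $Y$ is increasing in $u$. If moreover each $e^{Y(\cdot,u)}$ is concave, then $E=e^Y$ defines a preference with field $c$.

\emph{Existence.} Let $c$ be regular and acyclic. Let $G$ be the full-measure set of prices at which the Lipschitz bounds hold and which are Lebesgue points of $c(\cdot,y)$ for all rational $y$. Every point of $G\times\R$ is a Lebesgue point of $c$. A cycle in $G\times\R$ would therefore produce a set of cycles of positive measure, so there is none.

Fix $z^0=(p^0,u)\in G\times\R$, and write $x(p,y)=e^yc(p,y)$. Let $Z$ be the set of budgets $z$ that start a chain $z\succ\dots\succ z^0$ in $G\times\R$. Put
\[
F(q)=\inf_{z\in Z}\ip q{x(z)} .
\]
Since $(p^0,y)\in Z$ for $y>u$, we have $F(p^0)\le e^u$. A strict inequality would create a cycle, so $F(p^0)=e^u$. Thus $F$ is concave, homogeneous, and positive on $\Omega$.

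If $p\in G$ and $e^y>F(p)$, then $(p,y)\in Z$, so $F(q)\le\ip q{x(p,y)}$ for all $q$. Letting $e^y\downarrow F(p)$, we see that $x(p,\ln F(p))$ is a supergradient of $F$ at $p$. Hence $\ln F$ is a leaf through $z^0$. As $u$ was arbitrary, $c$ is the field of a preference.

\emph{Uniqueness.} Take any preference with field $c$. If $p\in G$ and $E(\cdot,u)$ is differentiable at $p$, the budget $(p,\ln E(p,u))$ is both a continuity point of demand and a Lebesgue point of $c$. So demand per unit of income equals $c$ there. Thus each $\ln E(\cdot,u)$ is a leaf, and leaves are determined by their values at $p^0$. \qed

\subsection{Proof of Lemma~\ref{lm:slutsky}}

\emph{(a) implies (b) and (c).} By Lemma~\ref{lm:regular}, $c$ has leaves $Y(p,u)$ as above, with $E=e^Y$ concave in $p$. Put $J=\partial Y/\partial u$, which is locally bounded and positive a.e. Differentiating~\eqref{eq:leaf} in $u$ gives $\nabla J=\dot c(p,Y)J$ in distributions. For a test function $\phi(p,y)$, put $\Psi(p,u)=e^{-Y}\phi(p,Y)J$. For a.e.\ $u$, this is a compactly supported Lipschitz function of $p$, with
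\[
\partial_j\Psi=e^{-Y}J\,(\partial_j\phi+c_j\dot\phi+\dot c_j\phi-c_j\phi).
\]
Integrating by parts in $y$ and substituting $y=Y(p,u)$, we get
\[
\Sigma_{ij}(\phi)=-\iint c_i\,(\partial_j\phi+c_j\dot\phi+\dot c_j\phi-c_j\phi)\dd p\dd y=-\iint\partial_iE\;\partial_j\Psi\dd p\dd u .
\]
The inner integral on the right, with its sign, is the distributional Hessian of $E(\cdot,u)$ applied to $\Psi(\cdot,u)$. It is symmetric, and it is negative semidefinite if $\phi\ge0$. This proves (b). The condition on cycles in (c) follows from acyclicity and the homogeneity of $c$.

\emph{If $R(c)=0$, leaves exist.} Let a superscript $\varepsilon$ denote mollification in $p$. Suppose $h$ is locally bounded and locally uniformly Lipschitz in $y$. Then $h^\varepsilon$ is locally bounded and, for a.e.\ $p$, it converges to $h$ locally uniformly in $y$. This applies to $c$, $\dot c$, and their products. Hence
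\[
R(c^\varepsilon)=\dot c^\varepsilon\wedge c^\varepsilon-(\dot c\wedge c)^\varepsilon\to0
\]
in the same sense.

Fix $p^0$ and $u$. For $p$ in a compact box, put $v=p-p^0$ and $p_\tau=p^0+\tau v$. Solve
\[
\partial_\tau Z=\ip v{c^\varepsilon(p_\tau,Z)},\qquad Z(0,p)=u .
\]
The solution exists on $[0,1]$ and is bounded uniformly in $\varepsilon$, because $0\le c_i\le1/p_i$. Direct differentiation shows that $\Delta=\nabla Z-\tau c^\varepsilon(p_\tau,Z)$ satisfies
\[
\partial_\tau\Delta=\ip v{\dot c^\varepsilon}\,\Delta-\tau R(c^\varepsilon)\,v,\qquad\Delta(0,p)=0 .
\]
So, for constants $K$ and $M$, the function $Y_\varepsilon=Z(1,\cdot)$ obeys
\[
|\nabla Y_\varepsilon(p)-c^\varepsilon(p,Y_\varepsilon(p))|\le K\int_0^1\sup_{|y|\le M}|R(c^\varepsilon)(p_\tau,y)|\dd\tau .
\]
The right-hand side is bounded and tends to zero in $L^1$ on the box, by dominated convergence. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of $Y_\varepsilon$ converges locally uniformly to a leaf $Y(\cdot,u)$ with $Y(p^0,u)=u$. To obtain (a), it remains to show that each $e^{Y(\cdot,u)}$ is concave.

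\emph{(b) implies (a).} We have $\partial_jc_i^\varepsilon=\Sigma_{ij}^\varepsilon-((c_i+\dot c_i)c_j)^\varepsilon$. By the chain rule,
\[
\partial_j\big[c_i^\varepsilon(p,Y)\big]+\partial_iY\,\partial_jY=\Sigma^\varepsilon_{ij}(p,Y)+o(1)\quad\text{in }L^1_{\rm loc}.
\]
The matrix $\Sigma^\varepsilon$ is negative semidefinite at every point. In the limit, $\nabla^2Y+\nabla Y\nabla Y^\top$ is negative semidefinite, so $e^Y$ is concave.

\emph{(c) implies (a).} Let $W(p,\cdot)$ be the inverse of $Y(p,\cdot)$. It is locally Lipschitz, and a.e.\ we have $\nabla W=-\dot Wc$ with $\dot W>0$. Fix $y$ for which this holds at a.e.\ $p$. By (c) and Fubini's theorem, on a.e.\ segment and for a.e.\ pair of its points, the derivative of $W(\cdot,y)$ along the segment cannot be positive at the earlier point and negative at the later one. So $W(\cdot,y)$ is quasi-convex on a.e.\ segment and, by continuity, on all of them. Hence the sets $\{p:Y(p,u)\ge y\}=\{p:W(p,y)\le u\}$ are convex. A positive homogeneous function with a convex upper level set is concave. \qed

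\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:mix}}

Call a budget simple for the market if $X$ is a singleton there. By Lemma~\ref{lm:simple}, a.e.\ budget is simple for the market, and $X$ is continuous at such budgets. An aggregate consumer's utility strictly falls along $\succ$ between simple budgets, so her existence implies that $\bar a$ is acyclic.

For the converse, we use the theorem of Reny (2015): any set of price--bundle pairs, finite or infinite, that satisfies the generalized axiom of revealed preference is rationalized by a quasi-concave non-decreasing utility function that strictly increases when all coordinates do. Suppose the axiom fails on the simple budgets. Then there are simple budgets $z^1,\dots,z^N$, with $z^{N+1}=z^1$, such that $\ip{p^j}{X(z^{j+1})}\le B^j$ for all $j$, strictly for $j=N$.

Replace $z^1$ by a nearby simple budget at which $X(z^2)$ is strictly affordable. By continuity, the strict inequality for $j=N$ persists. Treat $z^2,\dots,z^{N-1}$ in the same way, one after another. We obtain a cycle of simple budgets. By continuity again, almost all nearby tuples are cycles, so $\bar a$ is not acyclic.

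Now let $\D$ be aggregable. Consider a population with $N_k$ consumers who have field $a_k$ and income $e^{\tau_k}$. Its market field is a shift of
\[
\sum_k\theta_k\,a_k(p,y+\tau_k),\qquad\theta_k=\frac{N_ke^{\tau_k}}{\sum_lN_le^{\tau_l}} .
\]
Such weights are dense in the simplex, so all finite convex combinations of shifted fields from $\D$ are acyclic. Each field in $\K_\D$ is an $L^1_{\rm loc}$ limit of such combinations, by continuity of translations. Conversely, each market field is an $L^1_{\rm loc}$ limit of fields in $\K_\D$. \qed

\subsection{Proof of Lemma~\ref{lm:linear}}

Let $Y=\ln E$, let $\rho$ be a $C^\infty$ probability density supported in $[-1,1]$, and put
\[
Y_\varepsilon(p,u)=\int Y(p,u+\varepsilon\tau)\rho(\tau)\dd\tau .
\]
Weighted geometric means of positive concave functions are concave, and so are their limits. Hence $e^{Y_\varepsilon}$ is concave and homogeneous in $p$. All $u$-derivatives of $Y_\varepsilon$ are jointly continuous, and the first is strictly positive. Also,
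\begin{equation}\label{eq:sandwich}
Y(p,u-\varepsilon)\le Y_\varepsilon(p,u)\le Y(p,u+\varepsilon).
\end{equation}
Thus $e^{Y_\varepsilon}$ defines a preference. Denote its field by $a_\varepsilon$.

By Fubini's theorem, a.e.\ $p$ is a point of differentiability of $Y(\cdot,u)$ for a.e.\ $u$. For such $p$ and all $u$,
\[
a_\varepsilon\big(p,Y_\varepsilon(p,u)\big)=\int\nabla Y(p,u+\varepsilon\tau)\rho(\tau)\dd\tau\in C(p).
\]
This formula shows that $a_\varepsilon$ is smooth, so $R(a_\varepsilon)=0$ by Lemma~\ref{lm:slutsky}. By (A), $C(p)$ and $g(p)$ lie on one line for a.e.\ $p$, so $\dot a_\varepsilon\wedge(a_\varepsilon-g)=0$. Therefore $a_\varepsilon$ satisfies~\eqref{eq:linear}.

Let $y=Y(p,u)$. By~\eqref{eq:sandwich}, $a_\varepsilon(p,y)$ is an average of the gradients $\nabla Y(p,u')$ with $|u'-u|\le2\varepsilon$. Lemma~\ref{lm:simple} then gives $a_\varepsilon\to a$ a.e. The fields are locally uniformly bounded, so the linear equation~\eqref{eq:linear} passes to the limit. \qed

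\subsection{Proof of Theorem~\ref{th:average}(b)}\label{app:exact}

The market field is regular and acyclic. By Lemma~\ref{lm:regular}, it is the field of a unique preference. We must show that the demand of this preference equals $X$ at every budget.

Consider any preference with a regular field $a$, a budget $(p,b)$ with $b=E(p,u)$, and a vector $v$. Take points of differentiability $p^l=p+\tau_lv^l$ of $E(\cdot,u)$, with $\tau_l\downarrow0$ and $v^l\to v$. Limit points of $\nabla E(p^l,u)$ lie in $D(p,b)$. Concavity gives $\ip{v^l}{\nabla E(p^l,u)-x}\le0$ for all $x\in D(p,b)$. If the points $p^l$ avoid a suitable null set, then
\[
\min_{x\in D(p,b)}\ip vx=\lim_l\ip v{\nabla E(p^l,u)}=b\lim_l\ip v{a(p^l,\ln b)} .
\]
The last equality uses regularity and the fact that $\ln E(\cdot,u)$ is a leaf.

One sequence $p^l$ can serve all consumers and the aggregate preference. Since $B\bar a(q,\ln B)=\sum_k\beta_kB\,a_k(q,\ln(\beta_kB))$, the aggregate demand set and $X(p,B)$ have the same minimum in each direction $v$. Both sets are compact and convex, so they coincide. \qed

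\subsection{Proofs of Theorem~\ref{th:two} and Corollary~\ref{cor:law}}\label{app:two}

For a smooth field, homogeneity and the identity $\ip pc=1$ give $\Sigma p=\Sigma^\top p=0$. For $n=2$, it follows that $\Sigma$ is symmetric. Computing $\Sigma_{11}=-\sigma/p_1^2$, we get
\begin{equation}\label{eq:form}
\ip v{\Sigma v}=-\sigma\,(v_1/p_1-v_2/p_2)^2 .
\end{equation}
By Lemma~\ref{lm:slutsky}, a smooth field is acyclic if and only if $\sigma\ge0$.

\begin{proof}[Proof of Theorem~\ref{th:two}]
\emph{Step 1: every field satisfying~\eqref{eq:Df} is acyclic.} The inequalities are preserved by shifts in $y$ and by averaging, so it suffices to consider smooth fields. Fix $y$. By~\eqref{eq:sigma}, $\sigma(\cdot,y)$ is bounded below by a locally bounded function. It is therefore a measure with non-negative singular part. For a.e.\ $t$, its density satisfies~\eqref{eq:sigma} for all rational $\alpha$. Letting $\alpha\to s(t,y)$ shows that the density is non-negative. So $\sigma\ge0$.

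In particular, $\D_f$ is aggregable. Letting $\alpha\to0$ and $\alpha\to1$ in~\eqref{eq:Df} gives~\eqref{eq:giffen}, so $\D_f$ is Giffen-free.

\emph{Step 2: proof of (b).} Let $\D$ be as in (b). For $c\in\K_\D$, consider $s$ and $m$ as functions of $t$ at $y=0$. In this step, $\sigma$ denotes the density of the absolutely continuous part of the non-negative measure $\sigma(\cdot,0)$. Define
\[
H_c(t,\alpha)=\begin{cases}m+\dfrac{\sigma}{s-\alpha},&\alpha<s,\\[1ex]+\infty,&\alpha\ge s,\end{cases}
\qquad
L_c(t,\alpha)=\begin{cases}-\infty,&\alpha\le s,\\[1ex]m-\dfrac{\sigma}{\alpha-s},&\alpha>s.\end{cases}
\]
Take $c,c'\in\K_\D$. The field $\theta c+(1-\theta)c'$ is acyclic, so
\[
\theta\sigma+(1-\theta)\sigma'+\theta(1-\theta)(s-s')(m-m')\ge0 .
\]
For a.e.\ $t$, this holds for all rational $\theta\in[0,1]$, and hence for all $\theta\in[0,1]$. When $s'<\alpha<s$, choose $\theta=(\alpha-s')/(s-s')$ and divide by $\theta(1-\theta)(s-s')$. We obtain
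\begin{equation}\label{eq:LH}
L_{c'}(t,\alpha)\le H_c(t,\alpha)\quad\text{for a.e. }t\text{ and all }\alpha .
\end{equation}

Next, $H_c\ge0$ and $L_c\le1$ for a.e.\ $t$. If $\D$ is Giffen-free, this follows from~\eqref{eq:giffen}, which gives $\sigma+sm\ge0$ and $\sigma+(1-s)(1-m)\ge0$. If $\D$ contains both single-minded preferences, it follows from~\eqref{eq:LH}, since $s\equiv0$ has $L=0$ and $s\equiv1$ has $H=1$.

The essential infimum of the family $\{H_c\}$ on $\R\times(0,1)$ equals a.e.\ the pointwise infimum of a countable subfamily $\{H_{c_l}\}$. Put $f=\min\{1,\inf_lH_{c_l}\}$. Each $H_c$ is non-decreasing and right-continuous in $\alpha$, and infima preserve this pair of properties. So $f\in\mathcal F$, after a change on a null set of $t$.

For every $c\in\K_\D$, we have $L_c\le f\le H_c$ for a.e.\ $t$ and all $\alpha$. The first inequality follows from~\eqref{eq:LH} and $L_c\le1$. The second holds for a.e.\ $(t,\alpha)$ and extends to all $\alpha$ by right-continuity. Together with the non-negativity of the measure $\sigma(\cdot,0)$, these bounds give~\eqref{eq:sigma} at $y=0$. Shift invariance of $\K_\D$ gives it for all $y$. Shrinking the support of $\rho$ to $0$, we conclude that $\D\subset\D_f$.

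\emph{Step 3: if $\D_f\subset\D_h$, then $f=h$.} Define
\[
\Gamma_f(t,s,r)=\inf_{\alpha\in(0,1)}\big\{(1-\alpha)s-f(t,\alpha)(s-\alpha)-\alpha r\big\}.
\]
The infimum may be taken over rational $\alpha$. So $\Gamma_f$ is measurable in $t$, and it is $1$-Lipschitz in each of $s$ and $r$. On an open set where $s$ is Lipschitz, \eqref{eq:Df} means that $s_t\le\Gamma_f(t,s,s_y)$ a.e. We construct a preference that almost attains this bound.

Fix $s_0\in(0,1)$ and $r_0\in\R$. Take a $C^\infty$ function $\varphi\colon\R\to(0,1)$, constant outside a compact set, with $\varphi(0)=s_0$ and $\varphi'(0)=r_0$. For $t_0\in\R$ and $\eta,\delta\in(0,1)$, put
\begin{equation}\label{eq:witness}
s(t,y)=\begin{cases}
1,&t\le t_0,\\
\varphi(y)+\displaystyle\int_{t_0}^t\big[\Gamma_f(\tau,\varphi(y),\varphi'(y))-\eta\big]\dd\tau,&t_0<t<t_0+\delta,\\
0,&t\ge t_0+\delta .
\end{cases}
\end{equation}
The integrand is bounded and uniformly Lipschitz in $y$. So, for $\delta$ small enough independently of $t_0$, in the middle strip we have $0<s<1$ and $|s-\varphi|+|s_y-\varphi'|\le\eta$ a.e. Hence~\eqref{eq:Df} holds in the strip. It also holds for the constants $0$ and $1$, and both jumps in $t$ are downward. Thus $s$ satisfies~\eqref{eq:Df} on $\R^2$. By Step~1 and Lemma~\ref{lm:regular}, it is the share function of a preference in $\D_f$.

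This preference lies in $\D_h$. So, a.e.\ in the strip,
\[
\Gamma_f(t,\varphi,\varphi')-\eta=s_t\le\Gamma_h(t,s,s_y)\le\Gamma_h(t,\varphi,\varphi')+\eta .
\]
The outer terms are continuous in $y$, so we may set $y=0$. Let $t_0,\eta,s_0,r_0$ range over rational values. It follows that, for a.e.\ $t$, we have $\Gamma_f(t,\cdot,\cdot)\le\Gamma_h(t,\cdot,\cdot)$ on $(0,1)\times\R$. Now
\[
\Gamma_f(t,s,m-s)=s-sm+\inf_\alpha\,(s-\alpha)\big(m-f(t,\alpha)\big),
\]
and the infimum is zero at $m=f(t,s)$. Therefore $(s-\alpha)(f(t,s)-h(t,\alpha))\ge0$ for all $s,\alpha\in(0,1)$. Letting $s\downarrow\alpha$ gives $f\ge h$, and letting $\alpha\downarrow s$ gives $f\le h$.

\emph{Step 4: maximality.} An aggregable domain containing $\D_f$ contains both single-minded preferences. By Step~2, it lies in some $\D_h$. By Step~3, $h=f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Homothetic preferences have $m=s$ and $\sigma\ge0$, so they satisfy~\eqref{eq:sigma} with $f(t,\alpha)=\alpha$. Conversely, an aggregable domain containing all of them lies in some $\D_f$. Leontief preferences have $\sigma=0$ and $m=s=\kappa e^t/(1+\kappa e^t)$. Taking all rational $\kappa>0$, we see that, for a.e.\ $t$ and all rational $\alpha$, the inequality $(s-\alpha)(s-f(t,\alpha))\ge0$ holds on a dense set of $s\in(0,1)$. Hence $f(t,\alpha)=\alpha$.

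Let $v$ be proportional to $((1-\alpha)p_1,-\alpha p_2)$. By~\eqref{eq:form}, $\sum_{i,j}v_iv_j\partial_jc_i$ is a positive multiple of
\begin{equation}\label{eq:lod}
-\sigma-(s-\alpha)(m-\alpha).
\end{equation}
At each price, the directions with $v_1v_2<0$ correspond to $\alpha\in(0,1)$. So, for smooth fields, the law of demand in these directions and~\eqref{eq:Df} with $f=\alpha$ say the same thing: $\sigma$ has non-negative singular part, and its density makes~\eqref{eq:lod} non-positive a.e.\ for all $\alpha\in(0,1)$. Each of the two conditions holds for a field if and only if it holds for all of its smooth averages over income. By Lemma~\ref{lm:simple}, the distributional law of demand is equivalent to the stated inequality at simple budgets.

For the last claim, take the preference~\eqref{eq:witness} with $f=\alpha$, $s_0=1/2$, $r_0=5/2$, and small $\eta$. In the strip and near $y=0$, the triple $(s,m,\sigma)$ is a.e.\ close to $(1/2,\,3,\,1)$. For $\alpha=7/4$, expression~\eqref{eq:lod} is then close to $9/16>0$. So the unrestricted law of demand fails.
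\end{proof}

\end{document}
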